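\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathscr{H}}
\newcommand{\bin}{\operatorname{bin}}

\begin{document}

\title{\bf Sharp Exponents for the Maximum Sample Size of Multistage Binomial Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's multistage tests of $m$ ordered composite hypotheses are nonrandomized and have a bounded sample number. We ask how small the bound can be for a binomial proportion. Let $N^*$ be the least sample size of a randomized test. Let $N_s$ be the least maximum sample size of a nonrandomized plan with $s$ prescribed stages that accepts each hypothesis on an interval of the sample mean (in the later stages, an interval meeting the set where that hypothesis is protected). For equal risks, separated indifference zones of equal and vanishing standardized width, and most locations of the zones, we prove
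\[
N_s-N^*=(N^*)^{\gamma_s+o(1)},\qquad \gamma_s=\frac{m-1}{2m}\Big(\frac{m-1}{3m-1}\Big)^{s-1}.
\]
For two hypotheses the exponents are $1/4,\,1/20,\,1/100,\ldots$. The excess becomes bounded at $\ln\ln N^*/\ln\frac{3m-1}{m-1}+O(1)$ stages, and no earlier. In the same setting, Chen's plans based on exact binomial tails have exponent at least $\frac{m-1}{2(m+s-1)}$, however they are tuned. For every specification with separated interior zones and risks bounded away from $0$ and $1/2$, a greedy construction attains the exponent $3^{1-s}/2$. No smaller exponent is valid for all $m$.
\end{abstract}

\tableofcontents

\section{Introduction}

A multistage test examines the data at a few prescribed times. Its maximum sample size is the number of units that must be available before the experiment begins. Let $X_1,X_2,\ldots$ be independent Bernoulli variables with mean $\theta$, and let $S_n=X_1+\cdots+X_n$. Consider $m=d+1\ge2$ ordered hypotheses $\Hy_0,\ldots,\Hy_d$ about $\theta$, separated by indifference zones $(\theta_i',\theta_i'')$, where $0<\theta_1'<\theta_1''<\cdots<\theta_d'<\theta_d''<1$. Put $\varTheta_0=(0,\theta_1']$, $\varTheta_d=[\theta_d'',1)$ and $\varTheta_i=[\theta_i'',\theta_{i+1}']$ for $0<i<d$. The risk requirement is
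\begin{equation}\label{req}
P_\theta\{\text{Reject }\Hy_i\}\le\delta_i\qquad\text{for }\theta\in\varTheta_i,\quad i=0,\ldots,d.
\end{equation}

Chen \cite{Chen} gave a framework of nonrandomized multistage plans that satisfy (\ref{req}) and have an absolutely bounded sample number. Such a bound cannot be less than $N^*$, the least $n$ for which some test based on $X_1,\ldots,X_n$, randomized or not, satisfies (\ref{req}). Our question is how closely a plan with $s$ stages can approach $N^*$. In the language of Hodges and Lehmann \cite{HL}, we seek the deficiency of the best such plan.

The difficulty is discreteness. The power of an exact binomial test is a saw-toothed function of the sample size \cite{CL}, and an interim analysis can lower the maximum sample size below that of every nonrandomized one-stage plan. The closest earlier work is numerical. Simon \cite{Simon} tabulated two-stage designs of least maximum size. Shan, Zhang and Jiang \cite{Shan} searched over adaptive two-stage designs, and Law, Grayling and Mander \cite{Law} over stochastically curtailed designs. The asymptotic theory of multistage tests, as in \cite{Lorden,Bartroff,XF}, concerns the expected sample size as the risks vanish. We know of no earlier rate for the excess over $N^*$ as a function of the number of stages.

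We obtain four results for the interval plans of Section 2. i) Under a regularity condition on the zones and risks, each added stage reduces our bound on the excess to about its cube root. ii) For balanced zones at typical locations, we find the exact exponent for every $m$ and $s$, by a construction and a matching lower bound. iii) In that setting we find, to within an additive constant, the number of stages that makes the excess bounded. iv) In that setting again, the plans of \cite[Theorem 2]{Chen} miss the optimal exponent for every $s\ge2$.

Section 2 defines the plans. Section 3 states the general upper bound, Section 4 the exact exponent, and Section 5 the lower bound for Chen's plans. Section 6 concludes, and the appendices contain the proofs.

We write $x_+=\max(x,0)$, $\{x\}$ for the fractional part of a number $x$, and $\|x\|$ for its distance to $\mathbb Z$. The $L^k$ norm of a random variable is $\|\cdot\|_k$. The standard normal distribution function is $\Phi$, and $\bin(y;n,\theta)=P_\theta\{S_n=y\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$ in Section 3, or on $m,\delta,I$ in Sections 4 and 5, unless we say otherwise. In particular they do not depend on $s$. ``Large'' means exceeding such a constant, and $A\asymp B$ means $cB\le A\le CB$.

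\section{General Structure of Testing Plans}

\subsection{Interval Plans}

An \emph{interval plan} consists of deterministic sample sizes $n_1<\cdots<n_s$ and, for each stage $\ell$, disjoint and possibly empty intervals $J_{\ell,0},\ldots,J_{\ell,d}$. Sampling stops at the first stage at which $S_{n_\ell}/n_\ell$ lies in some $J_{\ell,i}$, and $\Hy_i$ is then accepted. The intervals of the last stage cover $[0,1]$. We impose one side condition:
\begin{equation}\label{side}
\text{if $n_\ell\ge n_s/2$, then each nonempty $J_{\ell,i}$ meets $\varTheta_i$.}
\end{equation}
For $m=2$, every plan with a lower acceptance boundary and an upper rejection boundary is an interval plan. Let $N_s$ be the least maximum sample size of an interval plan that has at most $s$ stages and satisfies (\ref{req}). Then $N_1\ge N_2\ge\cdots\ge N^*$.

\subsection{Early Stopping as a Random Critical Value}

It is convenient to count stages backward. A \emph{binary rule} has a horizon $n$, \emph{lags} $0=r_0<r_1<\cdots<r_l$, and integers $k$ and $a_h\ge b_h$, with $a_0=b_0=0$. It inspects the data at the times $n-r_l,\ldots,n-r_0$. It stops and answers \emph{low} once $S_{n-r_h}<k-a_h$, and it stops and answers \emph{high} once $S_{n-r_h}\ge k-b_h$. Put $B_h=S_n-S_{n-r_h}$ and
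\begin{equation}\label{rec}
Z_0=0,\qquad W_h=Z_{h-1}+B_h-B_{h-1},\qquad Z_h=\min\{a_h,\max\{b_h,W_h\}\}.
\end{equation}
The rule started at lag $r_h$ answers high exactly when $S_{n-r_h}+Z_h\ge k$. This follows by induction on $h$, on checking the three cases in which $k-S_{n-r_h}$ is at most $b_h$, in $(b_h,a_h]$, or above $a_h$. Therefore
\begin{equation}\label{cut}
\{\text{high}\}=\{S_n\ge V\},\qquad
V=k+B_l-Z_l=k+\sum_{h=1}^l\big[(W_h-a_h)_+-(b_h-W_h)_+\big].
\end{equation}
We call $V$ the \emph{cut} of the rule. It is a function of the last $r_l$ observations. Changing one of them from $0$ to $1$ raises $Z_l$, and hence also $V$, by $0$ or $1$.

Thus early stopping replaces an integer critical value by a random one, whose mean need not be an integer. Recursion (\ref{rec}) is an instance of the duality between absorbing and reflecting barriers \cite{Siegmund}. Our added stages are a form of stochastic curtailment \cite{LSH}, and the idea of using the order of the data in place of a randomizer appears in \cite{Korn}. What has to be determined is how accurately a few thresholds can position $\E V$, and at what loss of power.

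\section{Construction of Sampling Schemes}

Call a specification \emph{$\kappa$-regular} if every $\varTheta_i$ has length at least $\kappa$ and $\kappa\le\delta_i\le\frac12-\kappa$ for all $i$. The widths of the zones are unrestricted.

\begin{theorem}\label{T1}
For each $\kappa>0$ there is a constant $C$ such that, for every $\kappa$-regular specification and every $s\ge1$,
\[
N_s\le N^*+CM(1+\ln M)^3,\qquad\text{where }M=(N^*)^{3^{1-s}/2}.
\]
In particular, $N_s-N^*$ is bounded by a constant depending only on $\kappa$ once $3^s\ge\ln N^*$.
\end{theorem}

Appendix B gives the proof. The plan is built greedily from its last stage backward. At each new stage one boundary nearly removes the remaining error in $\E V$, and the other corrects the rounding error of the first.

\section{Exact Exponent of the Excess Sample Size}

Fix $\delta\in(0,\frac12)$ and disjoint compact intervals $I_1<\cdots<I_d$ of positive length in $(0,1)$. Let $\mu$ be the uniform distribution on $I=I_1\times\cdots\times I_d$. For $(p_1,\ldots,p_d)\in I$ and small $\ep>0$, the \emph{balanced specification} is
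\[
\theta_i'=p_i-\ep\sqrt{p_i(1-p_i)},\qquad \theta_i''=p_i+\ep\sqrt{p_i(1-p_i)},\qquad \delta_0=\cdots=\delta_d=\delta.
\]
All zones are then equally hard to resolve. Lemma \ref{Lcrit} shows that $N^*=\nu+O(1)$, where $\nu=z^2/\ep^2$ and $\Phi(z)=1-\delta$. Define
\[
\rho=3+\frac2d=\frac{3m-1}{m-1},\qquad \gamma_s=\frac{d}{2(d+1)}\,\rho^{1-s}.
\]

\begin{theorem}\label{T2}
Consider the balanced specification. For each $\eta\in(0,1)$ there are $C_\eta$ and $\ep_\eta>0$ such that, for all $\ep<\ep_\eta$ and all $s\ge1$,
\[
\mu\Big\{\big|\ln(1+N_s-N^*)-y\big|\le C_\eta(1+y^{3/4})\Big\}\ge1-\eta,
\qquad\text{where }y=2\gamma_s\ln(1/\ep).
\]
\end{theorem}

The proof occupies Appendix C. Since $\ln N^*=2\ln(1/\ep)+O(1)$, we have the following consequences.

\begin{corollary}
For the balanced specification, as $\ep\to0$:

(i) For fixed $s$, $\ln(1+N_s-N^*)/\ln N^*\to\gamma_s$ in $\mu$-probability.

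(ii) For $s=s(\ep)$, the excess $N_s-N^*$ is bounded in $\mu$-probability if and only if $s\ge\ln\ln(1/\ep)/\ln\rho-O(1)$.
\end{corollary}

Balanced specifications are $\kappa$-regular for some $\kappa$, and $\gamma_s\to3^{1-s}/2$ as $m\to\infty$. Hence for no $s$ can the exponent in Theorem \ref{T1} be replaced by a smaller one valid for all $\kappa$.

The value of $\rho$ has an informal explanation. With $j$ extra observations, the admissible critical values for a zone fill a window of width about $j\ep$. A stage at lag $\si^2$ can move $\E V$ by only about $j/\si$ before it loses more power than these observations supply. Its lag and its $2d$ thresholds can be chosen in about $\si^{2+2d}$ ways. At best it divides the error in each of the $d$ zones by $\si^{2+2/d}$, so the next stage should have scale $\si^\rho$. The choice of horizon gives the first scale $j^{1+1/d}$, and the process ends at scale $1/\ep$.

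\section{Plans Defined by Fixed Nominal Levels}

We recall the plans of \cite[Theorem 2 and Section 4.6.1]{Chen}. Choose levels $\alpha_i,\beta_i\in(0,1)$ and define, over integers $x\in[0,n]$,
\[
\mathsf f_i(n)=\max\{x\le n\theta_i'':P_{\theta_i''}\{S_n\le x\}\le\beta_i\},\qquad
\mathsf g_i(n)=\min\{x\ge n\theta_i':P_{\theta_i'}\{S_n\ge x\}\le\alpha_i\},
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The lower and upper thresholds of zone $i$ are $\mathsf f_i(n)$ and $\mathsf g_i(n)$, except that both are replaced by their average when $\mathsf f_i(n)\ge\mathsf g_i(n)$. At a stage of size $n$, the plan accepts $\Hy_i$ if $S_n$ is above the upper threshold of zone $i$ and not above the lower threshold of zone $i+1$. A condition on a nonexistent zone is omitted. So that the last stage always decides, we require $\mathsf f_i(n_s)\ge\mathsf g_i(n_s)$ for all $i$.

Let $\widetilde N_s$ be the least maximum sample size of such a plan that has at most $s$ stages and satisfies (\ref{req}). The minimum is over all levels and all stage sizes, so it covers every outcome of the risk tuning and weight optimization in \cite{Chen}.

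\begin{theorem}\label{T3}
Consider the balanced specification. For fixed $s$ and $0<\gamma<\frac{m-1}{2(m+s-1)}$,
\[
\mu\{\widetilde N_s-N^*\ge(N^*)^\gamma\}\to1\qquad\text{as }\ep\to0.
\]
\end{theorem}

This is proved in Appendix D. For two hypotheses the exponents compare as follows.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
Number of stages & 1 & 2 & 3 & 4\\ \hline
Fixed nominal levels (lower bound) & $1/4$ & $1/6$ & $1/8$ & $1/10$\\
Best interval plan (exact) & $1/4$ & $1/20$ & $1/100$ & $1/500$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}

For balanced zones at typical locations, the best exponent of the excess sample size decays geometrically in the number of stages. With fixed nominal levels it decays at best harmonically. No fixed number of stages makes the excess bounded, but order $\ln\ln N^*$ stages do.

These results are asymptotic and concern only the maximum sample size; our plans are not designed to minimize the average sample number. The lower bounds do not cover data-dependent stage sizes or acceptance regions other than those of Section 2. For fixed $m$, the worst-case exponent over regular specifications lies between $\gamma_s$ and $3^{1-s}/2$, and we have not determined it.

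\appendix

\section{Preliminary Results}

In the following estimates, success probabilities range over a fixed compact subset of $(0,1)$. Stirling's formula gives, for all integers $x$,
\begin{equation}\label{local}
\bin(x;n,p)\le\frac C{\sqrt n},\qquad
\bin(x;n,p)=\frac{1+O\big((1+(x-np)^2)/n\big)}{\sqrt{2\pi np(1-p)}}.
\end{equation}
It also gives $\bin(x;n,p)\asymp n^{-1/2}$ when $0\le x\le n$ and $x-np=O(\sqrt n)$. We use the bounded differences inequality \cite{McD}: if a function $V$ of $r$ independent variables changes by at most $1$ when one variable is changed, then $P\{|V-\E V|>x\}\le2e^{-2x^2/r}$. For sums this is Hoeffding's inequality.

Let $T_n$ be $S_n$ plus an independent uniform variable on $(0,1)$. Define $\tau_i'(n)$ and $\tau_i''(n)$ by
\[
P_{\theta_i'}\{T_n\ge\tau_i'(n)\}=\delta_{i-1},\qquad P_{\theta_i''}\{T_n<\tau_i''(n)\}=\delta_i.
\]

\begin{lemma}\label{Lcrit}
(i) For a $\kappa$-regular specification, if $N^*$ and $j$ are large, then $\tau_i''(N^*+j)-\tau_i'(N^*+j)\ge cj/\sqrt{N^*}$.

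(ii) For the balanced specification, $N^*=\nu+O(1)$. Put $\omega(p)=\frac12-\frac16(1-2p)(2z^2+1)$. If $|n-\nu|\le1/\ep$, then $\tau_i'(n)$ and $\tau_i''(n)$ are, respectively,
\begin{equation}\label{window}
np_i+\omega(p_i)\mp\tfrac12\sqrt{p_i(1-p_i)}\,\ep(n-\nu)+O(\ep).
\end{equation}
\end{lemma}

\begin{proof}
Let $v^2=n\theta(1-\theta)$ and $x=(t-\frac12-n\theta)/v$. For integers $t$, the classical expansion \cite[Chapter VII]{Usp} states that, uniformly in $t$,
\[
P_\theta\{T_n<t\}=\Phi(x)+\frac{(1-2\theta)(1-x^2)}{6v}\Phi'(x)+O(1/n).
\]
Linear interpolation extends this to real $t$. For bounded $\zeta$, the $\Phi(\zeta)$-quantile of $T_n$ is therefore
\begin{equation}\label{quant}
n\theta+\zeta v+\tfrac12+\tfrac16(1-2\theta)(\zeta^2-1)+O(n^{-1/2}).
\end{equation}
Under (\ref{req}), the event that one of $\Hy_i,\ldots,\Hy_d$ is accepted has probability at most $\delta_{i-1}$ at $\theta_i'$ and at least $1-\delta_i$ at $\theta_i''$. By the Neyman--Pearson lemma,
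\begin{equation}\label{NP}
\tau_i'(n)\le\tau_i''(n)\qquad\text{for all }n\ge N^*.
\end{equation}

By (\ref{quant}), $\tau_i''(n)-\tau_i'(n)=n(\theta_i''-\theta_i')-A\sqrt n+A_0+O(n^{-1/2})$, where $A\asymp1$ and $A_0=O(1)$ do not depend on $n$. By (\ref{NP}), $\theta_i''-\theta_i'\ge A/\sqrt{N^*}-C/N^*$. Passing from $N^*$ to $N^*+j$ thus increases the difference by at least $(Aj/3-C)/\sqrt{N^*}$. This proves (i).

For (\ref{window}), substitute in (\ref{quant}) the relations $\sqrt n(\ep\sqrt n-z)=\frac12\ep(n-\nu)+O(\ep)$ and
\[
\sqrt{\theta(1-\theta)}=\sqrt{p_i(1-p_i)}\mp\tfrac12\ep(1-2p_i)+O(\ep^2)\qquad(\theta=\theta_i',\theta_i'').
\]
Now (\ref{NP}) gives $N^*\ge\nu-C$. Conversely, take $n=\lceil\nu+C\rceil$ with $C$ large and classify $T_n$ by the cutoffs $np_i+\omega(p_i)$. For $\theta\in\varTheta_i$, the probability of an error in either one direction is at most $\delta-\ep^2$. In one of the directions it is $O(e^{-cn})$ by Hoeffding's inequality. So (\ref{req}) holds.
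\end{proof}

\begin{lemma}\label{Ltrans}
Let $n$ be large, $r\le\sqrt n$ and $\tau=np+O(1)$. Let $V$ be an integer-valued function of the last $r$ of $X_1,\ldots,X_n$, with $V-\tau=O(\sqrt n)$. Put $Y=1+|V-\tau|$ and $D(\theta)=P_\theta\{S_n\ge V\}-P_\theta\{T_n\ge\tau\}$. Then, with moments taken under $P_p$,
\begin{align}
D(p)&=\frac{\tau-\E_pV}{\sqrt{2\pi np(1-p)}}+O\big(n^{-3/2}(\E_pY^3+r\|Y\|_2)\big),\label{ta}\\
|D(\theta)|&\le C|D(p)|+Cn^{-1}\E_pY^2\qquad\text{if }\theta-p=O(n^{-1/2}),\label{tb}\\
\E_p|V-\tau|&\le C\sqrt n\,P_p\big(\{S_n\ge V\}\triangle\{T_n\ge\tau\}\big).\label{tc}
\end{align}
\end{lemma}

\begin{proof}
Note that $\{S_n\ge V\}=\{T_n\ge V\}$. Condition on the last $r$ observations, and let $B$ be their sum. Then $T_n$ has density $\bin(\lfloor t\rfloor-B;n-r,p)$. For $t$ between $V$ and $\tau$ this density is $\asymp n^{-1/2}$, which gives (\ref{tc}). By (\ref{local}) it equals
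\[
(2\pi np(1-p))^{-1/2}+O\big(n^{-3/2}(Y^2+r+(B-rp)^2)\big).
\]
Integrating over $t$ and using $\|(B-rp)^2\|_2\le Cr$ gives (\ref{ta}). On the same range of $t$, the likelihood ratio $dP_\theta/dP_p$ differs by $O(Y/\sqrt n)$ from its value at $S_n=\lfloor\tau\rfloor$, which is bounded. The range has conditional probability $O(Y/\sqrt n)$, and (\ref{tb}) follows.
\end{proof}

Define
\[
\Psi(x)=\int_x^\infty(t-x)\Phi'(t)\,dt=\Phi'(x)\int_0^\infty te^{-xt-t^2/2}\,dt.
\]
The second formula shows that, for $x\ge1$, $(\ln\Psi)'(x)=-x+O(1)$ and each higher derivative of $\ln\Psi$ is bounded. Also $\Phi'/\Psi$ and its derivatives grow at most polynomially.

\begin{lemma}\label{Lexp}
There are polynomials $Q_1,\ldots,Q_{11}$ such that, for integers $r\ge1$ and $a\ge rp$, with $v^2=rp(1-p)$ and $x=(a-rp)/v$,
\[
\E_p(S_r-a)_+=v\Big[\Psi(x)+\Phi'(x)\sum_{k=1}^{11}v^{-k}Q_k(x,p)\Big]+O(v^{-11}).
\]
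\end{lemma}

\begin{proof}
Since $\sum_{k\ge1}ke^{-kw}=1/(4\sinh^2(w/2))$ for $\Re w>0$, Fourier inversion gives
\[
\E_p(S_r-a)_+=\frac v{2\pi\mathrm i}\int_{1-\mathrm i\pi v}^{1+\mathrm i\pi v}
\frac{e^{-xw}\,\E_pe^{w(S_r-rp)/v}}{4v^2\sinh^2(w/2v)}\,dw.
\]
The integrand is $O(e^{-c(\Im w)^2})$ uniformly in $x\ge0$, so we may restrict to $|\Im w|\le v^{1/4}$. There, Taylor expansion of the cumulant function and of the denominator writes the integrand as
\[
w^{-2}e^{w^2/2-xw}\Big[1+\sum_{k=1}^{11}v^{-k}R_k(w,p)+O(v^{-12}|w|^C)\Big].
\]
Each $R_k$ is a polynomial divisible by $w^2$. Extend the integral to the line $\Re w=1$. On that line, $(2\pi\mathrm i)^{-1}\int w^ke^{w^2/2-xw}dw$ equals $\Psi(x)$ for $k=-2$ and $(-1)^k\Phi^{(k+1)}(x)$ for $k\ge0$.
\end{proof}

\begin{lemma}\label{Lphase}
Fix $\vartheta\in(0,0.7]$. Let $\si$ be large and $L=\ln\si$. Let $Z$ be a function of $q\le\si^\vartheta$ observations, with integer values in $[0,q]$. For an integer $r\in[\si^2,2\si^2]$, let $W$ be $Z$ plus the sum of $r$ further observations. There is a smooth function $\phi=\phi_r(p,u)$ of real $r\in[\si^2,2\si^2]$, of $p$, and of $u\in[\si^{-6},3]$ with the following properties.

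(i) For integer $r$, the number $a=\lfloor\phi\rfloor$ satisfies $a-rp\asymp\si\sqrt L$, $\E_p(W-a)_+^2\le Cu\si L$, and
\[
-\si^{-10}\le\E_p(W-a)_+-u\le Cu\{\phi\}\sqrt L/\si+\si^{-10}.
\]

(ii) For integer $r$, there is an integer $b$ with $rp-b\asymp\si\sqrt L$, $\E_p(b-W)_+^2\le Cu\si L$, and $|\E_p(b-W)_+-u|\le Cu\sqrt L/\si$.

(iii) Put $t=\ln u$. The derivatives of $\phi-rp$ of order at most three in the variables $r/\si^2$, $\si^\vartheta p$, $t$ are $O(\si L^C)$. Moreover $-\partial_t\phi\asymp\si/\sqrt L$, and $r\,\partial_r\ln|\partial_t\phi|\to\frac12$ uniformly as $\si\to\infty$.
\end{lemma}

\begin{proof}
Use $v$ and $x$ as in Lemma \ref{Lexp}, with $\sqrt L\le x\le4\sqrt L$. Condition on $Z$ and apply that lemma at $x-Z/v$. This gives
\[
\E_p(W-a)_+=v\Psi(x)\big(1+e(x,r,p)\big)+O(\si^{-11}),\qquad e=\sum_{k=0}^qP_p\{Z=k\}\,e_k,
\]
where $1+e_k$ is the bracket in Lemma \ref{Lexp}, evaluated at $x-k/v$ and divided by $\Psi(x)$. This formula defines $e$ for real $x$ and $r$. Since $k/v=O(\si^{-0.3})$, each $e_k$ and its derivatives up to order three in $x$, $r/\si^2$, $p$ are $O(\si^{-0.3}L^C)$. Differentiating the product measure gives $\sum_k|\partial_p^hP_p\{Z=k\}|\le(2q)^h$. Hence $e$ and its derivatives up to order three in $x$, $r/\si^2$, $\si^\vartheta p$ are $O(\si^{-1/4})$.

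Let $G=\ln v+\ln\Psi(x)+\ln(1+e)$. Then $-\partial_xG\asymp\sqrt L$. Since $c\si^{-7}\le u/v\le C/\si$, the equation $G=t$ has a unique root $x=\zeta$, and $1.3\sqrt L\le\zeta\le3.9\sqrt L$. Put $\phi=rp+v\zeta$.

Replacing $\phi$ by $\lfloor\phi\rfloor$ raises $G$ by an amount between $0$ and $C\{\phi\}\sqrt L/\si$. This gives the displayed bounds in (i). As $a-rp\ge q$, Hoeffding's inequality gives $\E_p(W-a)_+^2\le\si L\,\E_p(W-a)_++C\si^4e^{-L^2}$, which completes (i). Statement (ii) is (i) applied to $q+r-W$, with successes and failures interchanged.

Implicit differentiation of $G=t$ gives the derivative bounds in (iii). It also gives $\partial_t\phi=v/\partial_xG$ and $r\partial_r\zeta=O(L^{-1/2})$. The total derivative $r\partial_r$ of $\partial_xG(\zeta,r,p)$ is thus bounded. Therefore $r\partial_r\ln|\partial_t\phi|=\frac12+O(L^{-1/2})$.
\end{proof}

\section{Proof of Theorem \ref{T1}}

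We describe a construction that serves for Theorem \ref{T2} as well. Let $\si_1$ be large, and define
\begin{equation}\label{scales}
L_l=\ln\si_l,\qquad \si_{l+1}=\frac{\si_l^3}{w_lL_l^2},\qquad U_l=\frac K{\si_lL_l^2},
\end{equation}
where $1\le K\le\si_1L_1^2$. The numbers $w_l$ are given by one of two choices:
\[
\text{(a)}\quad w_l=1;\qquad\qquad
\text{(b)}\quad w_l=(\Lambda_l/\si_l^2)^{1/d}L_l^{-2},\quad\Lambda_l=\exp(L_l^{3/4}).
\]
In both cases $2.9L_l\le L_{l+1}\le5L_l$, and
\begin{equation}\label{Unext}
\si_l^{-6}\le U_{l+1}\asymp U_lw_lL_l^2/\si_l^2.
\end{equation}
In case (a) put $\vartheta=0.7$. In case (b) we have $\si_{l+1}=\si_l^\rho\Lambda_l^{-1/d}$, and we fix
\begin{equation}\label{thetas}
2/\rho<\vartheta<\vartheta'<\min\{0.7,\ d/(d+1)\}.
\end{equation}
This is possible because $2/\rho=2d/(3d+2)$. In both cases $3\si_l^2\le\si_{l+1}^\vartheta$.

Suppose that $\si_s=1/\ep$, $n\asymp\ep^{-2}$ and $\tau=np+O(1)$. The \emph{residual} of a binary rule with lags $r_0,\ldots,r_{l-1}$ is $u_l=\tau-\E_pV$. We start from an integer $k$ such that $u_1=\tau-k\in[U_1,2U_1]$.

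\emph{Step $l$.} Suppose that $u_l\in[U_l,2U_l]$. Apply Lemma \ref{Lphase} with $\si=\si_l$, $Z=Z_{l-1}$ and $q=r_{l-1}$. The step requires an integer
\begin{equation}\label{good}
r\in[\si_l^2,2\si_l^2]\quad\text{such that}\quad\{\phi_r(p,u_l)\}\le w_l.
\end{equation}
Given such an $r$, put $r_l=r_{l-1}+r$ and $a_l=\lfloor\phi_r(p,u_l)\rfloor$. Take $b_l$ from Lemma \ref{Lphase}(ii), with $u$ equal to
\[
u'=\E_p(W_l-a_l)_+-u_l+\tfrac32U_{l+1}.
\]

\begin{lemma}\label{Lstep}
If (\ref{good}) holds, Step $l$ is well defined and gives $u_{l+1}\in[U_{l+1},2U_{l+1}]$. After Steps $1,\ldots,s-1$,
\[
|P_\theta\{\text{\rm high}\}-P_\theta\{T_n\ge\tau\}|\le CK\ep^2\qquad\text{whenever }\theta-p=O(\ep).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{Lphase}(i) and (\ref{Unext}), $U_{l+1}\le u'\le CU_lw_l\sqrt{L_l}/\si_l$. So part (ii) applies, and
\[
|\E_p(b_l-W_l)_+-u'|\le CU_lw_lL_l/\si_l^2\le\tfrac12U_{l+1}.
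\]
By (\ref{cut}), $u_{l+1}=\frac32U_{l+1}+\E_p(b_l-W_l)_+-u'$, which lies in the stated range. Also $0\le b_l\le a_l\le r_l\le3\si_l^2$, so $Z_l$ satisfies the assumptions of Lemma \ref{Lphase} at the next step.

The second moment bounds in Lemma \ref{Lphase} give $\|W_l-Z_l\|_2^2\le CU_l\si_lL_l=CK/L_l$. By (\ref{cut}) and Minkowski's inequality, $\|Y\|_2\le C\sqrt K$. Moreover $Y\le3+r_{s-1}$ and $r_{s-1}\le\ep^{-0.7}$, so $\E_pY^3+r_{s-1}\|Y\|_2\le CK/\ep$. Finally $|\tau-\E_pV|\le2U_s\le2K\ep$. Now apply (\ref{ta}) and (\ref{tb}).
\end{proof}

\begin{lemma}\label{Ljoin}
Let the specification be $\kappa$-regular and let $n\asymp\ep^{-2}$ be large. Suppose that $d$ binary rules have horizon $n$ and common lags $r_0<\cdots<r_{s-1}\le\sqrt n$. Suppose that rule $i$ has $n\theta_i'\le k\le n\theta_i''$, $0\le b_h\le a_h\le r_h$, and
\begin{equation}\label{slack}
P_{\theta_i'}\{\text{\rm high}\}\le\delta_{i-1}-\ep^2,\qquad P_{\theta_i''}\{\text{\rm low}\}\le\delta_i-\ep^2.
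\end{equation}
Then $N_s\le n$.
\end{lemma}

\begin{proof}
At each stage accept $\Hy_i$ if the current sum lies in the high region of rule $i$ and in the low region of rule $i+1$. All thresholds of a rule are within $\sqrt n$ of its $k$, and different values of $k$ are at least $\kappa n$ apart. So this is an interval plan. At most one rule is undecided after the first stage, and the plan then follows that rule. Hence $\Hy_i$ is rejected only if rule $i$ answers low or rule $i+1$ answers high.

The event that a rule answers high is increasing in the observations. For $\theta\in\varTheta_i$, each of the two errors therefore has probability at most $\delta_i-\ep^2$. One of them has probability $O(e^{-cn})$, since $\theta$ is at least $\kappa/2$ away from one end of $\varTheta_i$. This gives (\ref{req}).
\end{proof}

We can now prove Theorem \ref{T1}. A total variation bound gives $N^*(\theta_i''-\theta_i')\ge2\kappa$. So if $N^*$ is bounded, then so is $N_1$, by Hoeffding's inequality. Assume that $N^*$ is large and put $\ep=(N^*)^{-1/2}$.

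Use choice (a), and solve (\ref{scales}) backward from $\si_s=1/\ep$. Fix a large constant $\si_*$. If $\si_1$ would fall below $\si_*$, reduce $s$ to the largest value for which it does not. In that case $\si_1\le\si_*^5$. Put $K=\si_1L_1^2$, so that $U_1=1$, and put $n=N^*+\lceil AK\rceil$ with a constant $A$ to be chosen. For large $N^*$ we have $n\le2N^*$. Use $r=\lceil\si_l^2\rceil$ at Step $l$ in every zone; condition (\ref{good}) is automatic.

If $\tau_i''(n)-\tau_i'(n)\ge4$, take an integer $k\in[\tau_i'(n)+1,\tau_i''(n)-1]$, and take $a_h=r_h$ and $b_h=0$. Then $V=k$, and (\ref{slack}) holds.

Otherwise $\theta_i''-\theta_i'=O(\ep)$ by (\ref{quant}). Let $\tau$ be the midpoint of $[\tau_i'(n),\tau_i''(n)]$, put $p=\tau/n$, and run the construction. By Lemma \ref{Lcrit}(i), both errors of the test $\{T_n\ge\tau\}$ are below their limits by at least $cAK\ep^2$. The constant in Lemma \ref{Lstep} does not depend on $A$, so (\ref{slack}) holds for large $A$.

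Lemma \ref{Ljoin} now gives $N_s-N^*\le CK$. If $s$ was reduced, $K$ is bounded and we are done. If not, then $L_l\le3^{l-1}L_1$ gives
\[
\ln M=3^{1-s}L_s=L_1-2\sum_{l<s}3^{-l}\ln L_l\ge L_1-\ln L_1-C.
\]
Hence $K=\si_1L_1^2\le CML_1^3\le CM(1+\ln M)^3$. \qed

\section{Proof of Theorem \ref{T2}}

In this appendix $\mathbf p=(p_1,\ldots,p_d)$. The following observation is used in both directions. For $n\asymp\ep^{-2}$, the function $p\mapsto np+\omega(p)$ is affine with slope $\asymp\ep^{-2}$. Up to a set of measure $O(\ep^2)$, we can tile $I$ by cubes whose side is the reciprocal of this slope. We call them \emph{$n$-cells}. If $\mathbf p$ is uniform on an $n$-cell, then the vector $(np_i+\omega(p_i))_i$ is uniform modulo $\mathbb Z^d$.

\subsection{Upper Bound}

We use choice (b), so one integer $r$ must satisfy (\ref{good}) in all zones at once. We find it by the second moment method, as is usual in metric Diophantine approximation \cite{Harman}.

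Drop the index $l$ from $\si_l,L_l,\Lambda_l,w_l,U_l$. By Lemma \ref{Lphase}(iii), there is a constant $C_0$ such that $|\phi_{r+\Delta}-\phi_r-\Delta p|\le\Delta L^{C_0}/\si$. Put $w'=w+\si^{\vartheta'-1}L^{C_0}$. Let $\mathcal N(\mathbf p)$ count the integers $1\le\Delta\le\si^{\vartheta'}$ such that $\|\Delta p_i\|\le w'$ for all $i$. By (\ref{thetas}),
\begin{equation}\label{Nint}
\int_{[0,1]^d}\mathcal N\le\si^{\vartheta'}(2w')^d\le1.
\end{equation}

\begin{lemma}\label{Lmetric}
Let $Q$ be a cube of side $\si^{-\vartheta}$ that meets $I$, and let $Q^+$ be the concentric cube with three times the side. Let $\phi^1,\ldots,\phi^d$ come from Lemma \ref{Lphase}, for any $d$ fixed functions $Z$. Call $(\mathbf p,\mathbf u)\in Q\times[U,2U]^d$ bad if no integer $r\in[\si^2,2\si^2]$ satisfies $\{\phi_r^i(p_i,u_i)\}\le w$ for all $i$. The bad set has Lebesgue measure at most
\[
CL^{2d}\Lambda^{-1}U^d\int_{Q^+}(1+\mathcal N).
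\]
\end{lemma}

\begin{proof}
First consider one zone. Use the coordinates $x=\si^\vartheta(p-p^0)$ and $t=\ln(u/U)$, where $p^0$ is the left end of the side of $Q$. Fix a smooth probability density $g$ with compact support in $(-1,2)\times(-1,1)$ that is positive on $[0,1]\times[0,\ln2]$. Fix a smooth $g_1\ge0$ with compact support in the same rectangle that equals $1$ on the support of $g$. Let $\chi$ be smooth and $1$-periodic, with $0\le\chi\le1$, support in $[0,w]+\mathbb Z$, and mean $\bar\chi=w/2$.

If $f\ge0$ is continuous and $1$-periodic with mean $\bar f$, then $f-\bar f$ has a primitive bounded by $\bar f$. For a smooth $\psi$ with $\psi_x\neq0$, integration by parts gives
\begin{equation}\label{ibp}
\Big|\iint g\,(f(\psi)-\bar f)\Big|\le\bar f\iint|\partial_x(g/\psi_x)|,
\end{equation}
and likewise for $g_1$. By Lemma \ref{Lphase}(iii), $\phi=\phi_r$ has $\phi_x=(1+o(1))r\si^{-\vartheta}$, and its second derivatives in $(x,t)$ are $O(\si L^C)$. Hence
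\begin{equation}\label{first}
\iint g\,\chi(\phi_r)=\bar\chi\,(1+O(\si^{-c})).
\end{equation}

Now let $\Delta\ge1$ and $\psi=\phi_{r+\Delta}-\phi_r$. Integrating the estimates of Lemma \ref{Lphase}(iii) over $[r,r+\Delta]$ gives
\[
\psi_x=(1+o(1))\Delta\si^{-\vartheta},\qquad
0\le\psi_t/\phi_t\le(1+\Delta/r)^{0.6}-1\le0.6\,\Delta/r.
\]
It also shows that the second derivatives of $\psi$ are $O(\Delta L^C/\si)$. The Jacobian $J=\psi_x\phi_t-\psi_t\phi_x$ therefore satisfies
\[
|J|\asymp\Delta\si^{1-\vartheta}/\sqrt L,\qquad|\nabla J|\le L^C|J|.
\]
The vector field $\mathcal V=(\psi_x\partial_t-\psi_t\partial_x)/J$ has $\mathcal V\phi=1$ and $\mathcal V\psi=0$. The same estimates give $\operatorname{div}(g\mathcal V)=O(L^C/\si)$. Put
\[
f(b)=\int_0^1\chi(a)\chi(a+b)\,da,\qquad
F(a,b)=\int_0^a\big[\chi(a')\chi(a'+b)-f(b)\big]da'.
\]
Then $|F(a,b)|\le f(b)$ and $\chi(\phi)\chi(\phi+\psi)-f(\psi)=\mathcal V[F(\phi,\psi)]$. By the divergence theorem,
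\begin{equation}\label{pair}
\iint g\,\chi(\phi_r)\chi(\phi_{r+\Delta})\le\iint(g+\si^{-1/2}g_1)f(\psi).
\end{equation}
The mean of $f$ is $\bar\chi^2$. If $\Delta>\si^{\vartheta'}$, then (\ref{ibp}) bounds (\ref{pair}) by $\bar\chi^2(1+O(\si^{-c}))$. If $\Delta\le\si^{\vartheta'}$, we use that $f\le\bar\chi$ and that $f(b)=0$ unless $\|b\|\le w$. Then (\ref{pair}) is at most $C\bar\chi$ times the measure of $\{x\in(-1,2):\|\Delta p\|\le w'\}$.

Give the $d$ zones independent coordinates with density $g$, and let $\mathcal X=\sum_r\prod_i\chi(\phi_r^i)$. By (\ref{first}), its mean is $\bar{\mathcal X}\asymp\si^2w^d=\Lambda L^{-2d}$. Summing over equal, distant and close pairs of indices $r$ gives
\[
\operatorname{Var}\mathcal X\le\bar{\mathcal X}+C\si^{-c}\bar{\mathcal X}^2+C\bar{\mathcal X}\,|Q|^{-1}\int_{Q^+}\mathcal N.
\]
On the bad set $\mathcal X=0$. Since $\si^{-c}\le1/\bar{\mathcal X}$, Chebyshev's inequality proves the lemma.
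\end{proof}

Solve (\ref{scales}) backward from $\si_s=1/\ep$. As before, reduce $s$ if necessary so that $\si_1\ge\si_*$, where $\si_*$ now depends on $\eta$. Define $K$ by $K^{1+1/d}=\si_1L_1^3$. Then $U_1=K^{-1/d}L_1<\frac12$ and $K=o(1/\ep)$. Put $n_0=\lceil\nu+AK\rceil$, with $A$ a large constant.

We first run the construction with an auxiliary shift $\boldsymbol\xi\in[0,1)^d$. Step 0 selects the least integer $1\le h\le K$ such that $u_{1,i}=\{\xi_i+hp_i\}\in[U_1,2U_1]$ for all $i$. Step $l$ then uses the least $r$ that satisfies (\ref{good}) in all zones. The lags and the numbers $a_l,b_l$ depend only on $\mathbf p$ and the initial residuals. We bound the measure of the set of $(\mathbf p,\boldsymbol\xi)\in I\times[0,1)^d$ at which some step fails.

For $(\mathbf p,\boldsymbol\xi)$ uniform on $[0,1)^{2d}$, the points $\boldsymbol\xi+h\mathbf p$ are pairwise independent and uniform modulo $\mathbb Z^d$. By Chebyshev's inequality, Step 0 fails on a set of measure at most $2/(KU_1^d)\le2/L_1$.

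For Step $l\ge1$, cover $I$ by a grid of cubes $Q$ of side $\si_l^{-\vartheta}$. A \emph{history} consists of $h$ and of all $r_k,a_k,b_k$ with $k<l$. In zone $i$, the numbers $a_k,b_k$ are $r_kp_i+O(\si_k\sqrt{L_k})$, and $r_kp_i$ varies by at most $1$ over $Q$. So the number of histories that occur for $\mathbf p\in Q$ is at most
\[
M_l=K\prod_{k<l}C\si_k^{2d+2}L_k^d.
\]
For a fixed history and fixed $\mathbf p$, the vector of residuals is a translate of $\boldsymbol\xi$ modulo $\mathbb Z^d$. By Lemma \ref{Lmetric} and (\ref{Nint}), the first failure occurs at Step $l$ on a set of measure at most $CM_lU_l^dL_l^{2d}/\Lambda_l$.

We have $M_1U_1^d=L_1^d$, and (\ref{Unext}) gives $M_{l+1}U_{l+1}^d\le C\Lambda_lL_l^dM_lU_l^d$. Since $\rho>3$, we have $L_{k+1}\ge3L_k$. Thus $\sum_{k<l}L_k^{3/4}\le0.8L_l^{3/4}$ and $l\le1+\ln L_l$. The measure just found is therefore at most
\[
(CL_l)^{d(l+2)}\exp(-0.2L_l^{3/4})\le\exp(-0.1L_l^{3/4}).
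\]
Summing over the steps, the failure set has measure at most $C/L_1$.

We now remove the auxiliary shift. Choose an $n_0$-cell at random, and choose $\mathbf p$ and $\tilde{\mathbf p}$ independently and uniformly in it. Put $\xi_i=\{n_0p_i+\omega(p_i)\}$. Then $\boldsymbol\xi$ is uniform and independent of $\tilde{\mathbf p}$. So for all $\mathbf p$ outside a set of $\mu$-measure $C/L_1+C\ep^2\le\eta/2$, there is a point $\tilde{\mathbf p}=\mathbf p+O(\ep^2)$ such that all steps succeed at $(\tilde{\mathbf p},\boldsymbol\xi)$.

For such a $\mathbf p$, put $n=n_0+h$ and $\tau_i=n_0p_i+\omega(p_i)+h\tilde p_i$, and take $k=\lfloor\tau_i\rfloor$ in zone $i$. Then $\tau_i-k=u_{1,i}$ and $\tau_i=n\tilde p_i+O(1)$, so Lemma \ref{Lstep} applies with $p=\tilde p_i$. By (\ref{window}), $\tau_i$ lies in $[\tau_i'(n),\tau_i''(n)]$ at distance at least $cAK\ep$ from both ends. Hence (\ref{slack}) holds for large $A$, and Lemma \ref{Ljoin} gives $N_s-N^*\le CK$.

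If $s$ was reduced, then $K\le C_\eta$. Otherwise $L_{l+1}=\rho L_l-L_l^{3/4}/d$ gives $\rho^{1-s}\ln(1/\ep)=L_1-O(L_1^{3/4})$, so $\ln K=y+O(y^{3/4})$. In both cases $\ln(1+N_s-N^*)\le y+C_\eta(1+y^{3/4})$ with probability at least $1-\eta/2$.

\subsection{Lower Bound}

Let $1\le j\le1/\ep$. Consider a plan that satisfies (\ref{req}) and has maximum sample size $n\le\nu+j$. By Lemma \ref{Lcrit}, $n\ge\nu-C$. The lag of stage $\ell$ is $n-n_\ell$. Fix a zone $i$ and drop its index. Write $P=P_p$, $\tau=\tau'(n)$ and $k^*=\lfloor\tau\rfloor$. By (\ref{window}),
\begin{equation}\label{tau}
\tau=np+\omega(p)+O(j\ep).
\end{equation}
Let $R$ be the event that one of $\Hy_i,\ldots,\Hy_d$ is accepted, and let $R^*=\{T_n\ge\tau\}$. All $n$ observations are defined even when the plan stops early.

\begin{lemma}\label{Lstable}
We have $|P(R)-P(R^*)|\le Cj\ep^2$. Moreover, for $1\le H\le1/\ep$,
\begin{equation}\label{stab}
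P\big(R\triangle R^*,\ |S_n-k^*|\ge H\big)\le Cj\ep/H.
\end{equation}
\end{lemma}

\begin{proof}
Put $X=S_n-k^*$. The likelihood ratios of $P_p$ and $P_{\theta''}$ to $P_{\theta'}$ have the forms $A_1e^{\lambda_1X}$ and $A_2e^{\lambda_2X}$, where $A_1,A_2\asymp1$ and $0<\lambda_1<\lambda_2\asymp\ep$. The variable $D=1_{R^*}-1_R$ satisfies $DX\ge0$. By (\ref{req}) and (\ref{window}),
\[
\E_{\theta'}D\ge0,\qquad\E_{\theta''}D\le P_{\theta''}\{\tau'(n)\le T_n<\tau''(n)\}\le Cj\ep^2.
\]
Consequently
\[
\E_{\theta'}D+\E_{\theta'}\big[|D|\,|e^{\lambda_2X}-1|\big]=\E_{\theta''}D/A_2\le Cj\ep^2,
\]
and both terms on the left are nonnegative. The first claim follows from $|e^{\lambda_1X}-1|\le|e^{\lambda_2X}-1|$. The second follows from $e^{\lambda_1X}\min(1,\lambda_2|X|)\le2|e^{\lambda_2X}-1|$.
\end{proof}

The next lemma says that stages with large lags, however many there are, can correct only a small error.

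\begin{lemma}\label{Llate}
Let $\si\le1/\ep$ be large, $L=\ln\si$ and $H=\lfloor\si/L\rfloor$. Suppose that the plan is an interval plan and that each of its lags is either at most $r$ or greater than $\si^2$. Assume $j,r\le H$ and $r^{3/2}=O(j/\ep)$. Then there is a binary rule, whose lags are the lags of the plan not exceeding $r$, such that
\[
|\E_pV-np-\omega(p)|\le Cj/H.
\]
Its thresholds are those of the plan in the zone, truncated to $[k^*-2H,k^*+2H]$.
\end{lemma}

\begin{proof}
Let $E$ be the event that the plan stops at a lag greater than $\si^2$. We first show that
\begin{equation}\label{early}
P(E,\ |S_n-k^*|\le3H)\le Cj\ep/H.
\end{equation}
Suppose that the plan stops at lag $t>\si^2$, and let $B=S_n-S_{n-t}$. This sum is independent of the data already seen. If $|x-tp|\le t/H$, then
\[
\bin(x;t,p)\le C\bin(x\pm4H;t,p),
\]
because each of the $4H$ ratios of consecutive terms is $1+O(1/H)$. Shift $B$ by $-4H$ if the decision lies in $R$, and by $+4H$ otherwise. An outcome with $|S_n-k^*|\le3H$ is then carried into the event in (\ref{stab}), and the shift is injective. So the part of (\ref{early}) with $|B-tp|\le t/H$ is at most $Cj\ep/H$.

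For the remaining part, use Hoeffding's inequality for $B$, the bound (\ref{local}) for $S_{n-t}$, and $t(n-t+1)\ge n$. That part is at most
\[
\sum_{\si^2<t\le n}2e^{-2t/H^2}\frac{CH}{\sqrt{n-t+1}}
\le CH\ep\sum_{t>\si^2}\sqrt t\,e^{-2t/H^2}\le C\ep H^4e^{-L^2}\le\ep/H.
\]
This proves (\ref{early}).

At a lag at most $r$, a sum in the window $[k^*-2H,k^*+2H)$ has sample mean $p+O(\ep/L)$, which lies in the zone. By (\ref{side}), the sums in the window that stop with a decision in $R$ form a final segment. Those that stop with a decision outside $R$ form an initial segment. Let the binary rule agree with the plan in the window, answer low below it, and answer high above it. By (\ref{cut}), $|V-k^*|\le3H$. Put $R^\circ=\{S_n\ge V\}$.

If $|S_n-k^*|>3H$, then $R^\circ$ agrees with $R^*$. Off $E$, the plan and the binary rule can disagree only if the latter stops outside the window. In that case $R^\circ$ again agrees with $R^*$, and $|S_n-k^*|\ge H$. By (\ref{stab}) and (\ref{early}),
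\[
P(R\triangle R^\circ)\le Cj\ep/H.
\]
With Lemma \ref{Lstable}, this gives $|P(R^\circ)-P(R^*)|\le Cj\ep/H$.

Next use (\ref{stab}) with $\sqrt j$ in place of $H$, together with (\ref{local}). We get $P(R\triangle R^*)\le C\ep\sqrt j$, and hence $P(R^\circ\triangle R^*)\le C\ep\sqrt j$. By (\ref{tc}), $\E_p|V-\tau|\le C\sqrt j$. The bounded differences inequality then gives $\|Y\|_3\le C\sqrt{j+r}$. Now (\ref{ta}) yields
\[
|\E_pV-\tau|\le Cj/H+C\ep^2(j+r)^{3/2}\le Cj/H,
\]
and (\ref{tau}) finishes the proof.
\end{proof}

\begin{lemma}\label{Lcount}
Let $\si_1$ be large, $\si_{h+1}\ge\si_h^3$ for $h<l$, and $L=\ln\si_l$. Fix $p$ and lags $r_h\le\si_h^2$, $1\le h<l$. There is a set of at most $\prod_{h<l}(5L\si_h)^2$ points of $\mathbb R/\mathbb Z$ such that, for every binary rule with these lags, $\E_pV$ is within $1/\si_l$ of one of them.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the event that $|B_h-B_{h-1}-(r_h-r_{h-1})p|\le L\si_h$ for $1\le h<l$. Its complement has probability at most $2le^{-2L^2}$. By (\ref{rec}), the values of $W_h$ on $\mathcal T$ lie in an interval of length $2L(\si_1+\cdots+\si_h)$, which contains at most $5L\si_h$ integers.

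Suppose that $Z_{h-1}$ is given on $\mathcal T$ up to an additive integer. Then there are at most $(5L\si_h)^2$ possibilities for $Z_h$ on $\mathcal T$, again up to an additive integer. Indeed, if $[b_h,a_h]$ misses the interval, then $Z_h$ is constant. Otherwise $a_h$ and $b_h$ can be moved into the interval without changing $Z_h$.

So $\E_p[V\mid\mathcal T]$ takes at most the stated number of values modulo $1$. The oscillation of $V$ is at most $r_{l-1}$, whence $|\E_pV-\E_p[V\mid\mathcal T]|\le2lr_{l-1}e^{-2L^2}\le1/\si_l$.
\end{proof}

We now prove the lower bound. It is trivial for bounded $y$, so let $y$ be large. Put $x=y-C_1\sqrt y$ and $j=e^x$. Define new scales $\si_l=e^{L_l}$ by
\[
L_1=(1+1/d)x+\sqrt x,\qquad L_{l+1}=\rho L_l+\sqrt{L_l}.
\]
Since $L_l\le(\rho+1)^{l-1}L_1$, we have $\rho^{1-s}L_s\le(1+1/d)x+C\sqrt x$. For a suitable constant $C_1$, this gives $\si_s\le1/\ep$.

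Suppose that $N_s\le\nu+j$, and take an optimal plan. List its lags as $0=r_0<r_1<\cdots$, and continue the list with $\infty$. Let $l\le s$ be the least positive index with $r_l>\si_l^2$. Then $r_{l-1}\le\si_l^{2/3}$, and Lemma \ref{Llate} applies in every zone with $\si=\si_l$ and $r=r_{l-1}$. So for each $i$, the number $np_i+\omega(p_i)$ is within $CjL_l/\si_l$ of $\E_{p_i}V$ for some binary rule with lags $r_0,\ldots,r_{l-1}$.

There are at most $Cj$ choices of $n$ and at most $\prod_{h<l}\si_h^2$ choices of these lags. Fix them, and fix an $n$-cell. For a fixed rule, $|\partial_p\E_pV|\le r_{l-1}$, so $\E_{p_i}V$ varies by at most $C\ep$ over the cell. Apply Lemma \ref{Lcount} at a corner of the cell, and use the uniformity of $(np_i+\omega(p_i))_i$. Averaging over cells and summing over all choices gives
\[
\mu\{N_s\le\nu+j\}\le Cj\ep^2+\sum_{l=1}^sCj\Big(\frac{CjL_l}{\si_l}\Big)^d\prod_{h<l}\si_h^2(5L_l\si_h)^{2d}
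\le C\ep+\sum_{l=1}^s(CL_l)^{2dl}e^{-\Gamma_l},
\]
where $\Gamma_l=dL_l-(d+1)x-(2d+2)\sum_{h<l}L_h$. The first term accounts for the parts of $I$ not covered by cells.

We have $\Gamma_1=d\sqrt x$ and $\Gamma_{l+1}-\Gamma_l=d(L_{l+1}-\rho L_l)=d\sqrt{L_l}$. Hence $\Gamma_l\ge c\sqrt{L_l}$. Since $l\le1+\ln L_l$, the last sum is at most $e^{-c\sqrt x}$, uniformly in $s$. Thus, if $y$ exceeds a constant depending on $\eta$ and $\ep$ is small, then $N_s-N^*\ge j/2$ with probability at least $1-\eta/2$. This gives $\ln(1+N_s-N^*)\ge y-C_\eta(1+\sqrt y)$ and proves Theorem \ref{T2}. \qed

\section{Proof of Theorem \ref{T3}}

Here constants may depend on $s$. Fix $a$ with $2\gamma<a<d/(d+s)$, and put $j=\ep^{-a}$. It suffices to show that $\mu\{\widetilde N_s\le\nu+j\}\to0$. Consider a plan of Section 5 that satisfies (\ref{req}) and has maximum sample size $n\le\nu+j$.

We first locate its thresholds. Since $n\theta_i'\le\mathsf g_i(n)\le\mathsf f_i(n)\le n\theta_i''$, we have $\alpha_i\ge P_{\theta_i'}\{S_n\ge n\theta_i''\}\ge c$, and likewise $\beta_i\ge c$. By (\ref{quant}), for all large $t$,
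\[
\mathsf g_i(t)=t\theta_i'+A_i\sqrt t+O(1),\qquad\mathsf f_i(t)=t\theta_i''-A_i'\sqrt t+O(1),
\]
with $0\le A_i,A_i'\le C$ independent of $t$. Let $\mathsf m_i$ be the common threshold of zone $i$ at the last stage. For large $t=n-r$, both thresholds of zone $i$ are therefore
\begin{equation}\label{band}
tp_i+O(\sqrt t),\qquad\text{and also}\qquad\mathsf m_i-rp_i+O(1+\ep r).
\end{equation}
In particular (\ref{side}) holds.

Discard any initial stages at which stopping is impossible. Let the first remaining stage have size $t$ and lag $r$. We claim that $r\le Cj$, and may assume that $r$ is large. Fix a zone $i$.

If $t$ is large, then by (\ref{band}) the continuation band of zone $i$ contains $O(\sqrt{\min(r,t)})$ integers, and the other bands are at distance at least $ct$ from $tp_i$. So the plan stops at this stage with $S_t-tp_i=O(\sqrt r)$ with probability at least
\[
c\sqrt{\min(r,t)/t}\ge c\ep\sqrt r.
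\]
If $t$ is bounded the same bound holds, because a possible stopping point has probability at least $c$.

Given such a stop, the central limit theorem for the remaining $r$ observations shows that, with probability at least $c$, the events $R$ and $R^*$ disagree and $|S_n-k^*|\ge\sqrt r$. Lemma \ref{Lstable} uses only (\ref{req}). Applying it with $H=\min(\sqrt r,1/\ep)\asymp\sqrt r$ gives $c\ep\sqrt r\le Cj\ep/\sqrt r$, which proves the claim.

All lags are thus at most $Cj$, and Lemma \ref{Llate} applies with $\si=1/\ep$. In every zone it gives a binary rule with
\begin{equation}\label{last}
|\E_{p_i}V-np_i-\omega(p_i)|\le Cj\ep\ln(1/\ep).
\end{equation}
The truncation in that lemma is inactive. Indeed, by (\ref{band}) all thresholds of the zone are within $O(j)=o(H)$ of each other. Truncating any of them would force $|\E_{p_i}V-k^*|\ge H$, contrary to (\ref{last}). Hence (\ref{band}) gives $a_h=r_hp_i+O(1)$ and $b_h=r_hp_i+O(1)$.

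There are $O(j^s)$ choices of $n$ and the lags. For each choice and each $n$-cell, there are $O(1)$ choices of all the $a_h$ and $b_h$. Each of these determines $\E_{p_i}V$ modulo $1$, to within $O(j\ep^2)$ over the cell. By (\ref{last}) and the uniformity of $(np_i+\omega(p_i))_i$ on cells,
\[
\mu\{\widetilde N_s\le\nu+j\}\le Cj\ep^2+Cj^s\big(j\ep\ln(1/\ep)\big)^d.
\]
The right side tends to $0$, because $a(d+s)<d$. \qed

\end{document}
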